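\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\renewcommand{\phi}{\varphi}
\newcommand{\G}{\Gamma}
\newcommand{\D}{\Delta}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\widehat{K}}
\newcommand{\dc}{\mathrel{\ltimes}}
\newcommand{\SF}{\mathsf{S5}^{\bowtie}}
\newcommand{\PL}{\textbf{PL}}

\title{Impure Simplicial Complexes:\\ A Short Completeness Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Impure simplicial complexes model distributed systems in which agents can crash. In their three-valued epistemic logic, the knowledge and the local variables of a crashed agent are undefined. Randrianomentsoa, van Ditmarsch, and Kuznets proved the system~$\SF$ sound and complete for this logic. Their canonical model is built from definability-maximal consistent sets, with a Lindenbaum construction that controls which formulae become defined. We give a short, self-contained proof of the same theorem that needs no such control. Sets that are maximal in the ordinary sense suffice, thanks to one derived rule that moves a knowledge modality from one side of a disjunction to the other.
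\end{abstract}

\section{Introduction}

This paper gives a simpler proof of the theorem of Randrianomentsoa, van Ditmarsch, and Kuznets~\cite{RDK} that the system~$\SF$ axiomatizes the three-valued epistemic logic of impure simplicial complexes. The language has local variables and individual knowledge modalities for finitely many agents, and a formula is valid if it is never false. In~$\SF$, both modus ponens and the normality axiom carry definability provisos. We show that the textbook canonical model argument~\cite[Chapter~4]{BRV} nevertheless survives almost unchanged.

\paragraph{Complexes and crashed agents}
Simplicial complexes are a standard tool in distributed computing~\cite{HKR}. A vertex is a local state of one agent, and a face is a set of compatible local states. Goubault, Ledent, and Rajsbaum interpreted epistemic logic on pure complexes, in which nobody crashes~\cite{GLR21}, and later gave a two-valued semantics for impure ones~\cite{GLR22}. The three-valued semantics is due to van Ditmarsch and Kuznets~\cite{DK}, and was axiomatized in~\cite{RDK}. Subsequent work treats translations into two-valued semantics~\cite{DKR} and bisimulation~\cite{BDKR}; see also~\cite{Ran}. Yang~\cite{Yang} avoids undefined formulae by changing the language, and Cignarale and Rincon Galeana~\cite{CR} adapt the canonical model of~\cite{RDK} to a two-valued deontic logic. Other modal logics over the same (weak Kleene) truth tables appear in~\cite{Cor,BZ}. The latter work uses maximal consistent sets, in a language with additional connectives that test truth values. For~$\SF$, we know of no completeness proof other than that of~\cite{RDK}.

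\paragraph{An example and the obstacle}
The following model comes from~\cite{DK}. An edge~$X$ with agents $a,b$ and a triangle~$Y$ with agents $a,b,c$ share only their $a$-vertex. Variable~$p_b$ is false in~$X$, while $p_b$ and~$p_c$ are true in~$Y$. Knowledge of a formula takes into account only the faces where that formula is defined. Hence $K_a(p_c\to p_b)$ and $K_ap_c$ are true, although $K_ap_b$ is false. If we keep only the edge~$X$, then $K_ap_c$ becomes undefined.

Thus, the description of a face must be allowed to leave formulae undecided. This causes trouble when, given a description~$\G$, we look for a second description~$\D$ that witnesses some ignorance of agent~$a$. An unrestricted Lindenbaum construction adds to~$\D$ all that it can. It might decide some $K_a\theta$ on which $\G$ is silent, and then $\G$ and~$\D$ would not share their $a$-vertex. The proof in~\cite{RDK} prevents this by maximizing only within a definability-complete set of formulae, and by tracking which formulae~$K_a\theta$ that set contains.

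\paragraph{Our results}
We prove soundness and completeness (Theorems~\ref{thm:sound} and~\ref{thm:complete}) for the same language, models, and axiom system as in~\cite{RDK}. The main observation is that \emph{the obstacle does not arise if\/ $\G$ is itself maximal}. In that case every omission from~$\G$ is forced by a derivation, and the derived rule
\[
\text{from}\quad \phi\lor K_a\psi\quad\text{infer}\quad K_a\phi\lor\psi
\]
turns that derivation into a constraint on~$\D$. The same rule shows that $\D$ exists.

As a result, we need neither definability-complete sets, nor definability-maximal consistent sets, nor the relativized Lindenbaum Lemma and the tracking that goes with it~\cite[Lemmas~5.10 and~2.12(h)--(i)]{RDK}. We also avoid all derivations about conjunctions under~$K_a$ \cite[Lemmas~4.8, 4.11--4.13, and~A.2]{RDK}. Their place is taken by one derivation of seven lines.

Several ingredients are not new. In classical modal logic, the displayed rule is a familiar expression of symmetry, namely self-conjugacy in the sense of J\'onsson and Tarski~\cite{JT}. From~\cite{RDK} we keep the way of assembling a complex from sets of formulae, the notion of a determined formula, and the arguments for Lemmas~\ref{lem:modal}(a) and~\ref{lem:worlds}(b). The elementary semantic facts and the soundness argument go back to~\cite{DK,RDK}. All of these are proved below.

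\paragraph{Outline}
Section~\ref{sec:models} fixes the semantics and Section~\ref{sec:axioms} the axiom system. Section~\ref{sec:sound} contains soundness and the derived rules, and Section~\ref{sec:complete} completeness. Section~\ref{sec:refl} compares the two canonical models, and Section~\ref{sec:concl} sums up.

\section{Simplicial Models and Definability}
\label{sec:models}

Fix a finite set~$A$ of agents and pairwise disjoint countable sets~$P_a$ of local variables, for $a\in A$, not all of them empty. The definitions of this section and the next follow~\cite{RDK}.

\begin{defi}[Language]
Formulae are given by $\phi ::= p_a\mid\neg\phi\mid(\phi\land\phi)\mid K_a\phi$, with $a\in A$ and $p_a\in P_a$. We use the standard abbreviations $\lor$ and~$\to$, and write $\M_a\phi$ for $\neg K_a\neg\phi$.
\end{defi}

\begin{defi}[Simplicial model]
A \emph{simplicial model} is a triple $\C=(C,\chi,\ell)$. Here $C$ is a non-empty family of non-empty finite sets, called \emph{faces}, that is closed under non-empty subsets. Elements of faces are \emph{vertices}, and maximal faces are \emph{facets}. The map~$\chi$ assigns an agent to each vertex and is injective on each face. The map~$\ell$ assigns a set $\ell(v)\subseteq P_{\chi(v)}$ to each vertex~$v$. We write $X\sim_aY$ if $a\in\chi(X\cap Y)$, that is, if faces $X$ and~$Y$ share an $a$-vertex.
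\end{defi}

Facets need not contain vertices of all agents, so models may be \emph{impure}. Note that $\sim_a$ is symmetric and transitive, and that $X\sim_aX$ iff $a\in\chi(X)$.

\begin{defi}[Definability, truth, and validity]
For a face~$X$ of a given model, the relations $X\bowtie\phi$ ($\phi$ is \emph{defined} in~$X$) and $X\vDash\phi$ ($\phi$ is \emph{true} in~$X$) are given by
\[
\begin{array}{l@{\ \text{ iff }\ }l@{\qquad}l@{\ \text{ iff }\ }l}
X\bowtie p_a & a\in\chi(X), & X\vDash p_a & p_a\in\ell(v)\text{ for some }v\in X,\\
X\bowtie\neg\phi & X\bowtie\phi, & X\vDash\neg\phi & X\bowtie\phi\text{ and }X\nvDash\phi,\\
X\bowtie\phi\land\psi & X\bowtie\phi\text{ and }X\bowtie\psi, & X\vDash\phi\land\psi & X\vDash\phi\text{ and }X\vDash\psi,
\end{array}
\]
\[
\begin{array}{l@{\ \text{ iff }\ }l}
X\bowtie K_a\phi & Y\bowtie\phi\text{ for some }Y\sim_aX,\\
X\vDash K_a\phi & X\bowtie K_a\phi,\text{ and }Y\vDash\phi\text{ for all }Y\sim_aX\text{ with }Y\bowtie\phi.
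\end{array}
\]
A formula is \emph{false} in~$X$ if it is defined but not true there. It is \emph{valid}, written $\vDash\phi$, if it is not false in any face of any model.
\end{defi}

By an immediate induction, true formulae are defined. So in each face a formula has exactly one \emph{value}: true, false, or undefined. A boolean combination is defined iff all its constituents are, and then it is evaluated classically. For knowledge, the definition gives
\begin{equation}
\label{eq:K}
K_a\phi\text{ is defined (resp.\ false) in }X
\quad\Longleftrightarrow\quad
\phi\text{ is defined (resp.\ false) in some }Y\sim_aX.
\end{equation}

\begin{lem}[Locality and monotonicity]
\label{lem:local}
Let $X$ and $Y$ be faces of a model.
\begin{enumerate}[(a)]
\item If $X\sim_aY$, then each formula of the form $p_a$ or $K_a\phi$ has the same value in $X$ as in~$Y$.
\item If $X\subseteq Y$, then each formula defined in~$X$ has the same value in $X$ as in~$Y$.
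\end{enumerate}
\end{lem}
\begin{proof}
(a) These values depend only on the $a$-vertex of the face.
(b) Every formula is a boolean combination of formulae of the forms $p_a$ and~$K_a\phi$. If such a constituent is defined in~$X$, then $a\in\chi(X)$. Hence $X\sim_aY$, and (a) applies.
\end{proof}

\begin{defi}[Definability consequence]
For $k\ge1$, we write $\phi_1,\dots,\phi_k\dc\psi$ if, in every model, $\psi$ is defined in each face in which all of $\phi_1,\dots,\phi_k$ are defined.
\end{defi}

We use the transitivity of~$\dc$ and its behavior on boolean combinations without comment.

\begin{lem}[Definability of knowledge]
\label{lem:def}
\hfill
\begin{enumerate}[(a)]
\item $K_a\theta\dc p_a$ and $p_a\dc K_ap_a$.
\item $K_a\theta,\phi\dc K_a\phi$.
\item $K_a\phi$, $K_aK_a\phi$, and $K_a\neg K_a\phi$ are defined in the same faces.
\item If $\phi\dc\psi$, then $K_a\phi\dc K_a\psi$.
\end{enumerate}
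\end{lem}
\begin{proof}
If $K_a\theta$ or $p_a$ is defined in~$X$, then $a\in\chi(X)$, so we may take $Y=X$ in~\eqref{eq:K}. This gives (a) and~(b). Together with Lemma~\ref{lem:local}(a), it also shows that $K_a\phi$ is defined in~$X$ iff it is defined in some $Y\sim_aX$, which gives~(c). For~(d), use the same~$Y$ for both formulae.
\end{proof}

\section{The Axiom System}
\label{sec:axioms}

\begin{defi}[System $\SF$]
We write $\vdash\phi$ if $\phi$ is derivable by the following axioms and rules:
\[
\begin{array}{lll}
\mathbf{Taut} & \text{all instances of propositional tautologies}\\
\mathbf{L} & K_ap_a\lor K_a\neg p_a\\
\mathbf{T} & K_a\phi\to\phi\\
\mathbf{4} & K_a\phi\to K_aK_a\phi\\
\mathbf{5} & \neg K_a\phi\to K_a\neg K_a\phi\\
\mathbf{K}^{\bowtie} & K_a(\phi\to\psi)\to(K_a\phi\to K_a\psi) & \text{provided }\psi,K_a\phi\dc\phi\\
\mathbf{K\M} & K_a(\phi\to\psi)\to(K_a\phi\to\M_a\psi)\\
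\mathbf{N} & \text{from }\phi\text{ infer }K_a\phi\\
\mathbf{MP}^{\bowtie} & \text{from }\phi\to\psi\text{ and }\phi\text{ infer }\psi & \text{provided }\psi\dc\phi
\end{array}
\]
\end{defi}

With three or more agents, dropping either proviso makes the system unsound \cite[Lemmas~3.1 and~3.2]{RDK}. For~$\mathbf{K}^{\bowtie}$, this is the example from the introduction.

\section{Soundness and Derived Rules}
\label{sec:sound}

\begin{thm}[Soundness]
\label{thm:sound}
If\/ $\vdash\phi$, then\/ $\vDash\phi$.
\end{thm}
\begin{proof}
We check that no axiom is false in a face~$X$ and that the rules preserve validity. Recall that an implication is false iff its antecedent is true and its consequent is false.
\begin{itemize}
\item $\mathbf{Taut}$. Defined boolean combinations are evaluated classically.
\item $\mathbf{L}$. If the axiom is defined in~$X$, then so is~$p_a$. Since $p_a$ has the same value in all $Y\sim_aX$, one of the two disjuncts is true.
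\item $\mathbf{T}$. If $K_a\phi$ is true in~$X$, then $X\sim_aX$, so $\phi$ is not false in~$X$.
\item $\mathbf{4}$ and $\mathbf{5}$. If $\kappa\in\{K_a\phi,\neg K_a\phi\}$ is true in~$X$, then it is true in all $Y\sim_aX$ by Lemma~\ref{lem:local}(a). So $K_a\kappa$ is not false in~$X$.
\item $\mathbf{K}^{\bowtie}$ and $\mathbf{K\M}$. Let $K_a(\phi\to\psi)$ and $K_a\phi$ be true in~$X$. Then $\psi$ is true in every $Y\sim_aX$ in which both $\phi$ and~$\psi$ are defined. Such a~$Y$ exists because $K_a(\phi\to\psi)$ is defined, so $\M_a\psi$ is true in~$X$. Moreover, $K_a\phi$ is defined in every $Y\sim_aX$. Under the proviso of~$\mathbf{K}^{\bowtie}$, therefore, $\phi$ is defined in every $Y\sim_aX$ in which $\psi$ is. So $K_a\psi$ is not false in~$X$.
\item $\mathbf{N}$. If $K_a\phi$ is false somewhere, then so is~$\phi$, by~\eqref{eq:K}.
\item $\mathbf{MP}^{\bowtie}$. If $\psi$ is false in~$X$ and $\psi\dc\phi$, then $\phi$ is defined in~$X$. So either $\phi$ or $\phi\to\psi$ is false in~$X$.\qedhere
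\end{itemize}
\end{proof}

The next three lemmas supply the derivations needed for completeness.

\begin{lem}[Propositional reasoning, \PL]
\label{lem:PL}
Let $\psi$ be a tautological consequence of derivable formulae $\phi_1,\dots,\phi_k$. If $\psi\dc\phi_i$ for each~$i$, then\/ $\vdash\psi$.
\end{lem}
\begin{proof}
Apply $\mathbf{MP}^{\bowtie}$ $k$~times to the tautology $\phi_1\to(\phi_2\to\cdots\to(\phi_k\to\psi)\cdots)$. Each conclusion has $\psi$ as a boolean constituent, so each proviso holds.
\end{proof}

In particular, in a derivable disjunction we may reorder and regroup disjuncts, delete repetitions, and add arbitrary new disjuncts. We do so freely.

\begin{lem}[Monotonicity and consistency of knowledge]
\label{lem:modal}
\hfill
\begin{enumerate}[(a)]
\item If\/ $\vdash\phi\to\psi$ and $\psi,K_a\phi\dc\phi$, then\/ $\vdash K_a\phi\to K_a\psi$.
\item $\vdash\neg K_a\phi\lor\neg K_a\neg\phi$.
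\end{enumerate}
\end{lem}
\begin{proof}
(a) Use $\mathbf{N}$, $\mathbf{K}^{\bowtie}$, and $\mathbf{MP}^{\bowtie}$. To check the proviso of~$\mathbf{MP}^{\bowtie}$, let $K_a\phi$ and $K_a\psi$ be defined in~$X$. Choose $Y\sim_aX$ in which $\psi$ is defined. Then $K_a\phi$ is defined in~$Y$ by Lemma~\ref{lem:local}(a), and hence so is~$\phi$. Thus $K_a(\phi\to\psi)$ is defined in~$X$.

(b) We have $\vdash K_a(\phi\to\phi)$ by~$\mathbf{N}$, and $\vdash K_a(\phi\to\phi)\to(K_a\phi\to\neg K_a\neg\phi)$ by~$\mathbf{K\M}$. Now \PL{} applies, since $K_a\phi\dc K_a(\phi\to\phi)$ by Lemma~\ref{lem:def}(d).
\end{proof}

\begin{lem}[Exchange]
\label{lem:exchange}
For $k\ge1$,
\[
\vdash\phi\lor K_a\psi_1\lor\dots\lor K_a\psi_k
\qquad\Longrightarrow\qquad
\vdash K_a\phi\lor\psi_1\lor\dots\lor\psi_k.
\]
\end{lem}
\begin{proof}
Put $\psi:=\psi_1\lor\dots\lor\psi_k$.
\begin{enumerate}[1.]
\item $\phi\lor K_a\psi_1\lor\dots\lor K_a\psi_k$ \hfill assumption
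\item $K_a\psi_i\to K_a\psi$ for each $i$ \hfill Lemma~\ref{lem:modal}(a) on the tautology $\psi_i\to\psi$, as $\psi\dc\psi_i$
\item $\neg K_a\psi\to\phi$ \hfill \PL{} on 1 and 2, as $K_a\psi\dc K_a\psi_i$
\item $K_a\neg K_a\psi\to K_a\phi$ \hfill Lemma~\ref{lem:modal}(a) on 3, as $K_a\neg K_a\psi\dc\neg K_a\psi$
\item $\neg K_a\psi\to K_a\neg K_a\psi$ \hfill axiom $\mathbf{5}$
\item $K_a\psi\to\psi$ \hfill axiom $\mathbf{T}$
\item $K_a\phi\lor\psi$ \hfill \PL{} on 4--6, as $K_a\phi,\psi\dc K_a\psi$ and $K_a\psi\dc K_a\neg K_a\psi$
\end{enumerate}
The provisos come from Lemma~\ref{lem:def}: clause~(d) in line~3, clause~(c) in line~4, and clauses (b) and~(c) in line~7.
\end{proof}

\section{Completeness via Maximal Sets}
\label{sec:complete}

Both validity and~\eqref{eq:K} are phrased in terms of falsity, so it is convenient to describe a face by the formulae that are \emph{false} in it. Accordingly, we use the usual notion of a maximal consistent set in its dual form.

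\begin{defi}[Worlds]
A set of formulae is \emph{co-consistent} if no disjunction of one or more of its members is derivable. A \emph{world} is a co-consistent set that is maximal under inclusion. A world~$\G$ \emph{determines}~$\phi$ if $\phi\in\G$ or $\neg\phi\in\G$. For $a\in A$, put
\[
\G^a:=\{\phi\mid K_a\phi\in\G\}.
\]
\end{defi}

The union of a chain of co-consistent sets is co-consistent. By Zorn's Lemma, every co-consistent set therefore extends to a world. A set $\{p_a\}$ is co-consistent by soundness, so worlds exist and are non-empty. Note that a world is not required to determine every formula.

\begin{lem}[Properties of worlds]
\label{lem:worlds}
Let\/ $\G$ be a world.
\begin{enumerate}[(a)]
\item If $\phi\notin\G$, then\/ $\vdash\gamma\lor\phi$ for some $\gamma\in\G$.
\item If\/ $\G$ determines $\phi_1,\dots,\phi_k$ and $\phi_1,\dots,\phi_k\dc\psi$, then\/ $\G$ determines~$\psi$.
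\item If\/ $\vdash\phi\to\psi$, $\psi\in\G$, and\/ $\G$ determines~$\phi$, then $\phi\in\G$.
\item If\/ $\G$ determines some formula~$K_a\theta$, in particular if\/ $\G^a\ne\varnothing$, then\/ $\G\subseteq\G^a$.
\end{enumerate}
\end{lem}
\begin{proof}
Adding a disjunction of members to~$\G$ preserves co-consistency. By maximality, $\G$ is closed under disjunction.

(a) By maximality, some disjunction of members of $\G\cup\{\phi\}$ is derivable. Adding disjuncts if necessary, we may assume that it involves both~$\phi$ and a member of~$\G$. Collect the disjuncts from~$\G$ into one formula~$\gamma$.

(b) For each~$i$, choose one of $\phi_i$ and~$\neg\phi_i$ that lies in~$\G$, and let $\gamma\in\G$ be the disjunction of the chosen formulae. Then $\gamma\dc\psi$. If $\G$ does not determine~$\psi$, then (a) gives $\vdash\gamma'\lor\psi$ and $\vdash\gamma''\lor\neg\psi$ with $\gamma',\gamma''\in\G$. Since $\gamma\dc\psi$, \PL{} yields $\vdash\gamma\lor\gamma'\lor\gamma''$, contrary to co-consistency.

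(c) Otherwise both $\neg\phi$ and~$\psi$ lie in~$\G$, whereas $\vdash\neg\phi\lor\psi$ by~\PL.

(d) Let $\gamma\in\G$. By (b) and Lemma~\ref{lem:def}(b), $\G$ determines~$K_a\gamma$. By (c) and axiom~$\mathbf{T}$, $K_a\gamma\in\G$.
\end{proof}

The following lemma removes the obstacle described in the introduction.

\begin{lem}[Witnesses]
\label{lem:witness}
For every world\/~$\G$,
\[
K_a\phi\in\G
\qquad\Longleftrightarrow\qquad
\phi\in\D\text{ for some world }\D\text{ with }\D^a=\G^a\ne\varnothing.
\]
\end{lem}
\begin{proof}
From right to left, Lemma~\ref{lem:worlds}(d) gives $\phi\in\D\subseteq\D^a=\G^a$.

For the converse, we first show that any two worlds $\G$ and~$\D$ satisfy
\begin{equation}
\label{eq:sym}
\G\subseteq\D^a
\qquad\Longrightarrow\qquad
\D\subseteq\G^a\quad\text{and}\quad\G^a\subseteq\D^a.
\end{equation}
Assume $\G\subseteq\D^a$. Suppose that $\delta\in\D$ but $K_a\delta\notin\G$. By Lemma~\ref{lem:worlds}(a), $\vdash\gamma\lor K_a\delta$ for some $\gamma\in\G$. Exchange gives $\vdash K_a\gamma\lor\delta$, which is impossible because both disjuncts lie in~$\D$. Hence $\D\subseteq\G^a$. Next, let $K_a\theta\in\G$, so that $K_aK_a\theta\in\D$. Then $\D$ determines~$K_a\theta$ by Lemmas~\ref{lem:def}(c) and~\ref{lem:worlds}(b), and $K_a\theta\in\D$ by axiom~$\mathbf{4}$ and Lemma~\ref{lem:worlds}(c). This proves~\eqref{eq:sym}.

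Now let $K_a\phi\in\G$. The set $\{\phi\}\cup\{K_a\gamma\mid\gamma\in\G\}$ is co-consistent. Otherwise, adding disjuncts if necessary, we would have $\vdash\phi\lor K_a\gamma_1\lor\dots\lor K_a\gamma_k$ with $k\ge1$ and all $\gamma_i\in\G$. Exchange would then derive $K_a\phi\lor\gamma_1\lor\dots\lor\gamma_k$, a disjunction of members of~$\G$.

Let $\D$ be any world extending this set. Then $\phi\in\D$ and $\G\subseteq\D^a$. By~\eqref{eq:sym}, $\G^a\subseteq\D^a$ and $\D\subseteq\G^a$. By~\eqref{eq:sym} with the two worlds interchanged, $\D^a\subseteq\G^a$. Thus $\D^a=\G^a$, and this set contains~$\phi$.
\end{proof}

\begin{defi}[Canonical model]
For a world~$\G$, let
\[
X_\G:=\{(a,\G^a)\mid a\in A,\ \G^a\ne\varnothing\}.
\]
The faces of the \emph{canonical model}~$\C^*$ are the non-empty subsets of the sets~$X_\G$. On vertices, we put $\chi(a,S):=a$ and $\ell(a,S):=P_a\setminus S$.
\end{defi}

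Each $X_\G$ is non-empty. Indeed, any member of~$\G$ has a boolean constituent of the form $p_a$ or~$K_a\theta$. By Lemmas~\ref{lem:def}(a) and~\ref{lem:worlds}(b), $\G$ determines $K_ap_a$ or~$K_a\theta$, respectively, and so $\G^a\ne\varnothing$ by Lemma~\ref{lem:worlds}(d). Since $X_\G$ has at most one vertex per agent, $\C^*$ is a simplicial model. By construction,
\begin{equation}
\label{eq:adj}
X_\G\sim_aX_\D\qquad\Longleftrightarrow\qquad\G^a=\D^a\ne\varnothing.
\end{equation}

\begin{lem}[Truth Lemma]
\label{lem:truth}
For every formula~$\phi$ and every world\/~$\G$:
\begin{enumerate}[(i)]
\item $\phi$ is defined in~$X_\G$ iff\/ $\G$ determines~$\phi$;
\item $\phi$ is false in~$X_\G$ iff $\phi\in\G$.
\end{enumerate}
\end{lem}
\begin{proof}
We use induction on~$\phi$, for all worlds at once. When (i) has been proved for~$\phi$, we may assume in~(ii) that $\phi$ is defined and determined, since otherwise both sides of~(ii) fail.

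\smallskip\noindent\textbf{Case $\phi=p_a$.}
By Lemmas~\ref{lem:def}(a) and~\ref{lem:worlds}(b),(d), $\G$ determines~$p_a$ iff $\G^a\ne\varnothing$. This is~(i). For~(ii), we then have $\G\subseteq\G^a$, and $p_a$ is false in~$X_\G$ iff $p_a\in\G^a$. If $p_a\in\G$, then $p_a\in\G^a$. If $p_a\notin\G$, then $\neg p_a\in\G\subseteq\G^a$, so $K_a\neg p_a\in\G$. Axiom~$\mathbf{L}$ and co-consistency now give $K_ap_a\notin\G$, that is, $p_a\notin\G^a$.

\smallskip\noindent\textbf{Case $\phi=\neg\psi$.}
By Lemma~\ref{lem:worlds}(b), $\G$ determines~$\neg\psi$ iff it determines~$\psi$. If it does, then $\neg\psi\in\G$ iff $\psi\notin\G$, because $\vdash\psi\lor\neg\psi$. The induction hypothesis gives (i) and~(ii).

\smallskip\noindent\textbf{Case $\phi=\psi_1\land\psi_2$.}
By Lemma~\ref{lem:worlds}(b), $\G$ determines~$\phi$ iff it determines both conjuncts. Suppose that it does. If some $\psi_i\in\G$, then $\phi\in\G$ by Lemma~\ref{lem:worlds}(c). Otherwise $\neg\psi_1,\neg\psi_2\in\G$, and $\phi\notin\G$ because $\vdash\neg\psi_1\lor\neg\psi_2\lor\phi$. Again the induction hypothesis gives (i) and~(ii).

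\smallskip\noindent\textbf{Case $\phi=K_a\psi$.}
Every face $Y\sim_aX_\G$ is contained in some $X_\D\sim_aX_\G$. By Lemma~\ref{lem:local}(b), it is therefore enough to let $Y$ in~\eqref{eq:K} range over faces of the form~$X_\D$. The induction hypothesis, \eqref{eq:adj}, and Lemma~\ref{lem:witness} give
\begin{align*}
K_a\psi\text{ is false in }X_\G
&\iff\psi\in\D\text{ for some }\D\text{ with }X_\D\sim_aX_\G\\
&\iff K_a\psi\in\G,\\[1ex]
K_a\psi\text{ is defined in }X_\G
&\iff\psi\in\D\text{ or }\neg\psi\in\D\text{ for some }\D\text{ with }X_\D\sim_aX_\G\\
&\iff K_a\psi\in\G\text{ or }K_a\neg\psi\in\G.
\end{align*}
The first chain is~(ii). For~(i), note that $\G$ determines $K_a\psi$ iff it determines $K_a\neg\psi$, by Lemmas~\ref{lem:def}(d) and~\ref{lem:worlds}(b). So if $\G$ contains one of these two formulae, it determines~$K_a\psi$. Conversely, if $\G$ determines~$K_a\psi$, then it determines both. It cannot contain both negations, by Lemma~\ref{lem:modal}(b), so it contains one of the two formulae.
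\end{proof}

\begin{thm}[Completeness]
\label{thm:complete}
If\/ $\vDash\phi$, then\/ $\vdash\phi$.
\end{thm}
\begin{proof}
If $\nvdash\phi$, then $\{\phi\}$ is co-consistent and extends to a world~$\G$. By the Truth Lemma, $\phi$ is false in the face~$X_\G$ of~$\C^*$.
\end{proof}

\section{Reflections on the Canonical Model}
\label{sec:refl}

In the canonical model of~\cite{RDK}, the underlying sets of formulae can be properly contained in one another, and the faces that they generate need not be facets~\cite[Section~6]{RDK}. With maximal sets, worlds and global states match exactly.

\begin{cor}
The map $\G\mapsto X_\G$ is a bijection from the worlds to the facets of~$\C^*$.
\end{cor}
\begin{proof}
If $X_\G\subseteq X_\D$, then $\G\subseteq\D$ by the Truth Lemma and Lemma~\ref{lem:local}(b), and so $\G=\D$ by maximality. Since every face is contained in some~$X_\D$, the claim follows.
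\end{proof}

The model of~\cite{RDK} was designed to reproduce every face of every model exactly, including which formulae are undefined in it. Completeness does not require this, and we do not claim it for~$\C^*$. What $\C^*$ does preserve is every truth and every falsity.

\begin{cor}
For every face~$X$ of every simplicial model, there is a facet of~$\C^*$ in which each formula defined in~$X$ has the same value as in~$X$.
\end{cor}
\begin{proof}
By soundness, the formulae false in~$X$ form a co-consistent set. Extend it to a world~$\G$. These formulae are false in~$X_\G$, and they include the negations of all formulae true in~$X$.
\end{proof}

\section{Conclusions and Further Work}
\label{sec:concl}

We have reproved that $\SF$ is sound and complete for impure simplicial models, using sets of formulae that are maximal without reference to definability. Maximality makes the determined formulae closed under definability consequence, and Exchange makes a world and its witnesses agree on the local state of the relevant agent. It is natural to ask whether the method extends to the languages of~\cite{DKR} with distributed knowledge or with atoms stating that an agent is alive. Those languages are not covered by the present proof.

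\end{document}
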